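# A SHORT PROOF OF THE HALL–WELSH BOUNDS FOR ESTIMATING PARAMETERS OF REGULAR VARIATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the lower bounds of Hall and Welsh on uniform rates of convergence for estimators of shape and scale, for densities which follow a power law up to a remainder of prescribed order. The proof rests on one elementary inequality and one exact integral, and needs only one explicit value of the remainder constant.

*AMS subject classifications.* Primary 62G05; secondary 62G32.

*Key words and phrases.* Regular variation, tail index, minimax lower bound.

**1. Introduction.** Hall and Welsh (1984) determined how quickly the parameters of a regularly varying distribution can be estimated from a random sample $X_1,\dots,X_n$, when the departure from a power law is known only through a bound on its size. The question has been taken further by Donoho and Liu (1991), Drees (1998, 2001), Pfanzagl (2000), Beirlant, Bouquiaux and Werker (2006) and Novak (2014), among others. Our purpose is to give a complete proof of the original lower bounds with very little calculation.

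The model is as follows. Fix positive numbers $\alpha_0, C_0,\varepsilon,\rho$ and $A$. A density $f$ on $(0,\infty)$ belongs to $\mathcal D=\mathcal D(\alpha_0,C_0,\varepsilon,\rho,A)$ if there are positive $\alpha$ and $C$, with $|\alpha-\alpha_0|\le\varepsilon$ and $|C-C_0|\le\varepsilon$, such that

$$
f(x)=C\alpha x^{\alpha-1}\{1+r(x)\},\qquad |r(x)|\le Ax^{\rho\alpha}\quad\text{for all }x>0. \tag{1.1}
$$

Letting $x\to0$ shows that $f$ determines $\alpha$ and $C$. Continuity is not required, and the bound applies also outside the support of $f$, where $r=-1$. We call $f$ a *power law* if its distribution function is $\min(Cx^\alpha,1)$.

Hall and Welsh compare a fixed power law with a density assembled from two power functions and a bump. Two constants must be solved for, and their expansions are carried through all the later estimates. The simplest earlier proof known to us is that of Novak (2014), who avoids these constants by joining two distribution functions at a point where they cross. Carpentier and Kim (2015) use change-point laws of the same kind for the adaptive problem. In Novak's proof the power law is still fixed, and the change-point law carries the moving parameters. Its remainder therefore involves a moving scale and has to be compared with a moving power of $x$. He bounds the remainder of the distribution function by locating a maximum, states the density condition (1.1) and a Hellinger estimate without calculation, and concludes with a separate two-point lemma.

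We exchange the roles of the two laws. The moving parameters go to the power law, for which (1.1) is immediate. We then flatten this law near the origin, on a suitable scale, so that its parameters become exactly $(\alpha_0,C_0)$. Condition (1.1) for the flattened density is the single line (2.2), with no maximisation and no moving exponent. The second moment of the likelihood ratio is the exact integral (2.3), so neither a Hellinger estimate nor a testing lemma is needed.

The saving lies in these verifications, and we claim no new general method. Apart from the exchange of roles, the pair is of Novak's type. The bound $1-t^{-\gamma}\le\gamma\log t$ and the final Cauchy–Schwarz step appear in Hall and Welsh (1984), who credit the latter to Farrell (1972). Section 2 contains the whole proof of the lower bounds. Section 3, which is independent of it, records the standard argument that the rates are attained.

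**2. Lower bounds to rates of convergence.** Let $\alpha_n$ and $C_n$ be arbitrary estimators based on $X_1,\dots,X_n$, and let $a_n$ be constants. Write $\beta_0=\rho\alpha_0$ and

$$
\nu=\frac{\beta_0}{2\beta_0+\alpha_0}=\frac{\rho}{2\rho+1}.
$$

**THEOREM 1.** *Let $A\ge C_0^{\rho}$. If*

$$
\inf_{f\in\mathcal D}P_f(|\alpha_n-\alpha|\le a_n)\to1,
$$

*then $n^{\nu}a_n\to\infty$.*

**THEOREM 2.** *Let $A\ge C_0^{\rho}$. If*

$$
\inf_{f\in\mathcal D}P_f(|C_n-C|\le a_n)\to1,
$$

*then $n^{\nu}(\log n)^{-1}a_n\to\infty$.*

Hall and Welsh impose the hypothesis for every $A>0$, so their Theorems 1 and 2 follow on taking $A=C_0^\rho$.

**PROOF OF THEOREM 1.** Fix $\lambda>0$, put

$$
h=\lambda n^{-1/(2\rho+1)},\qquad \gamma=\frac{\rho}{1+\rho}\,h^{\rho},
$$

and take $n$ so large that $h<\min(1,C_0)$. Let $g_1$ be the density with distribution function $\min(h^\gamma u^{1-\gamma},1)$. Thus $g_1(u)=(1-\gamma)(h/u)^\gamma$ on an interval $(0,b]$ with $b>1$, and $g_1=0$ beyond it. Since $g_1$ gives mass $h$ to $(0,h]$, flattening it there produces another density,

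$$
g_0(u)=\begin{cases}1,&0<u\le h,\\ g_1(u),&u>h.\end{cases}
$$

Change variable by $u=C_0x^{\alpha_0}$ to obtain the densities

$$
f_i(x)=C_0\alpha_0x^{\alpha_0-1}g_i(u),\qquad i=0,1,
$$

and let $P_i$ be the law of an $n$-sample from $f_i$.

Both densities lie in $\mathcal D$ for large $n$. Indeed, $f_1$ is the power law with parameters

$$
\alpha_1=(1-\gamma)\alpha_0,\qquad C_1=C_0(h/C_0)^{\gamma}<C_0, \tag{2.1}
$$

and these tend to $\alpha_0$ and $C_0$ because $\gamma\log h\to0$. Its remainder is $0$ when $C_1x^{\alpha_1}\le1$ and $-1$ otherwise, so $|r(x)|\le(C_1x^{\alpha_1})^\rho\le Ax^{\rho\alpha_1}$.

For $f_0$ take the parameters $(\alpha_0,C_0)$, so that $r(x)=g_0(u)-1$. As $u^\rho\le Ax^{\rho\alpha_0}$, it suffices to show that $|g_0(u)-1|\le u^\rho$. This is clear for $u\le h$ and for $u>b$. In between, with $t=u/h>1$,

$$
0\le 1-g_0(u)=(1-t^{-\gamma})+\gamma t^{-\gamma}\le\gamma(\log t+1)\le\gamma(\rho^{-1}+1)t^\rho=u^\rho. \tag{2.2}
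$$

Next, the two densities have the same support and agree for $u>h$. Integrating over that support,

$$
\int\frac{f_0^2}{f_1}\,dx=1-h+\int_0^h\frac{(u/h)^\gamma}{1-\gamma}\,du=1+\frac{h\gamma^2}{1-\gamma^2}. \tag{2.3}
$$

This is $1+O(n^{-1})$, since $h\gamma^2\le h^{2\rho+1}=\lambda^{2\rho+1}/n$. By the Cauchy–Schwarz inequality, every event $E$ therefore satisfies

$$
P_0(E)^2\le P_1(E)\Big(\int f_0^2/f_1\Big)^{n}\le K\,P_1(E), \tag{2.4}
$$

where $K$ does not depend on $n$ or $E$.

Let $E_i=\{|\alpha_n-\alpha_i|\le a_n\}$. The hypothesis gives $P_0(E_0)\to1$ and $P_1(E_1)\to1$, and by (2.4) the first limit keeps $P_1(E_0)$ away from zero. Hence $E_0$ and $E_1$ intersect for all large $n$, which forces

$$
2a_n\ge\alpha_0-\alpha_1=\alpha_0\gamma=\frac{\alpha_0\rho}{1+\rho}\,\lambda^\rho n^{-\nu}.
$$

As $\lambda$ is arbitrary, $n^\nu a_n\to\infty$. ∎

**PROOF OF THEOREM 2.** Apply the last paragraph to the events $E_i=\{|C_n-C_i|\le a_n\}$. For large $n$ it gives $2a_n\ge C_0-C_1$. By (2.1),

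$$
C_0-C_1\sim C_0\gamma\log(C_0/h)\sim\frac{C_0\nu}{1+\rho}\,\lambda^\rho n^{-\nu}\log n,
$$

and again $\lambda$ is arbitrary. ∎

**3. Attaining the bounds.** Write $X_{n1}<\dots<X_{nn}$ for the order statistics, and put $k=\lfloor n^{2\nu}\rfloor$. The estimators of Hill (1975) and Hall (1982) are

$$
\hat\alpha_n=\Big\{k^{-1}\sum_{i=1}^k\log(X_{n,k+1}/X_{ni})\Big\}^{-1},\qquad \hat C_n=(k/n)X_{n,k+1}^{-\hat\alpha_n}.
$$

Hall and Welsh state the next two results and refer to Hall (1982) for the method. For completeness we supply the usual argument through uniform order statistics.

**THEOREM 3.** *Let $\varepsilon<\min(\alpha_0,C_0)$ and $A>0$. If $n^\nu a_n\to\infty$, then*

$$
\sup_{f\in\mathcal D}P_f(|\hat\alpha_n-\alpha|>a_n)\to0.
$$

**THEOREM 4.** *Let $\varepsilon<\min(\alpha_0,C_0)$ and $A>0$. If $n^\nu(\log n)^{-1}a_n\to\infty$, then*

$$
\sup_{f\in\mathcal D}P_f(|\hat C_n-C|>a_n)\to0.
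$$

**PROOF OF THEOREMS 3 AND 4.** Let $F$ be the distribution function of $f\in\mathcal D$. Put $y=Cx^\alpha$, $B=A(C_0-\varepsilon)^{-\rho}$ and $y_0=(2B)^{-1/\rho}$. Integrating (1.1) gives $|F(x)/y-1|\le By^\rho$, which is at most $1/2$ for $y\le y_0$. Since $F$ is monotone, $F(x)<y_0/2$ implies $y<y_0$, and then $y\le 2F(x)$. Consequently

$$
|\log F(x)-\log(Cx^\alpha)|\le 2By^\rho\le2^{1+\rho}BF(x)^\rho\quad\text{whenever }F(x)<y_0/2. \tag{3.1}
$$

The variables $U_i=F(X_{ni})$ are uniform order statistics whatever $f$ may be, so the $O_p$ terms below are uniform over $\mathcal D$. The beta variable $V=U_{k+1}$ has mean $(k+1)/(n+1)$ and variance at most $(k+1)/(n+1)^2$. Both $k^{-1/2}$ and $(k/n)^\rho$ are $O(n^{-\nu})$, so

$$
nV/k=1+O_p(n^{-\nu}),\qquad V^\rho=O_p(n^{-\nu}).
$$

Given $V$, the ratios $U_1/V,\dots,U_k/V$ form an ordered uniform sample. Thus $\sum_{i\le k}\log(V/U_i)$ is distributed as a sum of $k$ independent standard exponential variables. By (3.1),

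$$
\alpha/\hat\alpha_n=k^{-1}\sum_{i=1}^k\log(V/U_i)+O_p(V^\rho)=1+O_p(n^{-\nu}),
$$

which proves Theorem 3.

Finally, put $Y=CX_{n,k+1}^\alpha$. By (3.1), $\log(Y/V)=O_p(n^{-\nu})$, and therefore

$$
\log(\hat C_n/C)=\log\{k/(nY)\}-(\hat\alpha_n/\alpha-1)\log(Y/C)=O_p(n^{-\nu}\log n).
$$

This proves Theorem 4. ∎
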